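\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\Rem}{\mathcal R}
\newcommand{\DD}{\mathcal D}
\newcommand{\BB}{\mathcal B}
\newcommand{\xh}{\overline x_h}
\newcommand{\xx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[Wasserstein barycenters in $\ell_p^d$]{A sharp threshold for the absolute continuity of Wasserstein barycenters in $\ell_p^d$}
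\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study barycenters of finitely many compactly supported measures on $\RR^d$ for the cost $\|x-y\|_p^r$, where $1<p<\infty$ and $r\ge\min\{p,2\}$. For $d\ge3$, absolute continuity of one marginal always implies absolute continuity of the barycenter if and only if $p\ge 2-1/d$. Below this threshold we use Behrend's progression-free sets to construct $d+1$ marginals, one with bounded density, whose barycenter is a Cantor measure of dimension $d(p-1)$. No smaller dimension is possible. In the plane the threshold is $3/2$ when $r=p$, whereas for $r\ge2$ absolute continuity is inherited for every $p$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The Wasserstein barycenter of Agueh and Carlier \cite{AC11} averages probability measures by displacing their mass. Given a strictly convex function $h\ge0$ on $\RR^d$, compactly supported probability measures $\mu_1,\dots,\mu_N$, and positive weights $\lambda_i$ of sum one, an $h$-Wasserstein barycenter is a minimizer of
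\begin{equation}\label{eq:C2M}
 \nu\longmapsto\sum_{i=1}^N\lambda_i\min_{\eta\in\Pi(\mu_i,\nu)}\int h(x-z)\,d\eta(x,z),
\end{equation}
where $\Pi$ denotes the set of couplings. One obtains it by solving a multi-marginal transport problem and sending each configuration $(x_1,\dots,x_N)$ to its barycenter $\xh(x_1,\dots,x_N)\in\RR^d$.

Brizzi, Friesecke and Ried \cite{BFR24} proved three facts for coercive $h\in C^2(\RR^d)$ with $D^2h>0$, assuming $\mu_1\ll\LL^d$ and no regularity of the other marginals (see also Pass \cite{Pas14}):
\begin{enumerate}[label=(\Roman*)]
\item on the support of the optimal plan, $\xh$ has a locally Lipschitz inverse;
\item the barycenter is absolutely continuous;
\item the optimal plan is unique and is concentrated on a graph over $x_1$.
\end{enumerate}
Later work suggests that the assumptions on $D^2h$ matter little for (II). For the Euclidean costs $|\cdot|^r$, it was proved in \cite{BFR25} when $r\ge2$, and when $1<r<2$ and all marginals have densities. Brizzi and Portinale \cite[Theorem 2.4]{BP26} showed that one density suffices for every $r>1$, although its $L^q$ integrability can be lost. For the squared distance, (II) holds on compact Riemannian manifolds \cite{KP17}. For squares of smooth strongly convex norms, Han and Liu \cite[Theorem C]{HL26} bound the entropy of the barycenter in terms of the entropies of the marginals. Singular barycenters do occur on metric graphs, where mass can collect at branch points \cite{BM26}.

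We show that (II) has a precise limit within the most familiar family of non-Euclidean costs,
\begin{equation}\label{eq:h}
 h(v)=\frac1r\|v\|_p^r,\qquad 1<p,r<\infty .
\end{equation}
Here \eqref{eq:C2M} defines the $r$-Wasserstein barycenter in the uniformly convex and uniformly smooth space $\ell_p^d$. If $d\ge3$ and $r\ge\min\{p,2\}$, which includes the usual choices $r=2$ and $r=p$, then (II) holds for all choices of marginals exactly when
\[
 p\ge2-\frac1d .
\]
For instance, $2$-Wasserstein barycenters inherit absolute continuity from one marginal in $\ell_p^3$ if and only if $p\ge5/3$. In $\ell_p^2$ they inherit it for every $1<p<\infty$. Below the threshold we find the smallest possible dimension of the barycenter and, for $p\le r\le2$, the best H\"older exponent in (I). Property (III) holds throughout.

In particular, the hypothesis $h\in C^2$ of \cite{BFR24} cannot be weakened to $h\in C^{1,\beta}_{\rm loc}$ for any $\beta\in(0,1)$, even if $h$ is uniformly convex. The cost $\frac12\|\cdot\|_{1+\beta}^2$ has both properties, and it violates (II) whenever $d\ge3$ and $d>1/(1-\beta)$.

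Fractal optimizers are known in multi-marginal transport with repulsive costs \cite{DGN15}, and in problems where several overlapping projections are prescribed \cite{GKZ18}. The mechanism here is different, and it borrows three classical ideas. The first is Behrend's construction of large sets without three-term patterns \cite{Beh46}, which has served before to choose the digits of Cantor sets \cite{Shm17}. The second is the link between such patterns and the corners problem of Ajtai and Szemer\'edi \cite{AS74}. The third is the freedom in prescribing derivatives on fractal sets, which goes back to Whitney \cite{Whi35}. Our decomposition of the optimal plan in Section~\ref{sec:ac} is a coordinatewise version of the one in \cite{BFR25}.

\medskip
Section~\ref{sec:results} contains the statements and an outline of the proofs. Section~\ref{sec:prelim} collects facts about the cost and about duality. The examples are built in Section~\ref{sec:example}, and the matching positive results are proved in Section~\ref{sec:ac}.

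\section{Main result}\label{sec:results}

\subsection{Barycenters in $\ell_p^d$}
Throughout, $h$ is given by \eqref{eq:h}, all marginals are compactly supported probability measures, and the weights are positive with sum one. For $\xx=(x_1,\dots,x_N)\in\RR^{Nd}$ put
\[
 c_h(\xx)=\min_{z\in\RR^d}\sum_i\lambda_ih(x_i-z),\qquad
 \xh(\xx)=\argmin_{z\in\RR^d}\sum_i\lambda_ih(x_i-z).
\]
Both maps are continuous. The minimizers of \eqref{eq:C2M} are exactly the measures $\overline\nu=(\xh)_\sharp\overline\gamma$, where $\overline\gamma$ solves
\begin{equation}\label{eq:MM}
 \min_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int c_h\,d\gamma ;
\end{equation}
see \cite{CE10} or \cite[Section 4]{BFR24}. When $\mu_1\ll\LL^d$, both $\overline\gamma$ and $\overline\nu$ are unique (Proposition~\ref{prop:dual}).

\begin{definition}
The triple $(d,p,r)$ has property (AC) if $\overline\nu\ll\LL^d$ for every $N\ge2$, all weights, and all marginals with $\mu_1\ll\LL^d$.
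\end{definition}

\begin{theorem}\label{th:main}
Let $1<p<\infty$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $d\ge3$ and $r\ge\min\{p,2\}$, then {\rm(AC)} holds if and only if $p\ge2-1/d$.
\item If $d=2$ and $r=p$, then {\rm(AC)} holds if and only if $p\ge3/2$.
\item If $d=2$ and $r\ge2$, then {\rm(AC)} holds for every $p$.
\end{enumerate}
\end{theorem}

This follows from two more precise statements.

\begin{theorem}[Singular barycenters]\label{th:example}
Let $1<p<2-1/d$, and assume either that $d\ge3$ and $r>1$, or that $d=2$ and $r=p$. Fix $N\ge\max\{d+1,4\}$ and any weights. There is a self-similar Cantor set $Z\subset\RR^d$ of dimension $d(p-1)$ with the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item There are marginals $\mu_1,\dots,\mu_N$, with $\mu_1$ of bounded density, whose barycenter is the normalized restriction of $\HH^{d(p-1)}$ to $Z$.
\item For every compactly supported $\mu_1\ll\LL^d$ there are $\mu_2,\dots,\mu_N$ such that the barycenter gives positive mass to a translate of $Z$.
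\end{enumerate}
\end{theorem}

By (b), no smoothness assumption on $\mu_1$ can restore absolute continuity.

\begin{theorem}[Matching bounds]\label{th:positive}
Let $r\ge s:=\min\{p,2\}$ and $\mu_1\ll\LL^d$.
\begin{enumerate}[label=\rm(\alph*)]
\item We have $\overline\nu\ll\HH^{d(s-1)}$. If $p\le r\le2$, there is also a constant $C$ such that
\begin{equation}\label{eq:holder}
 |\xx-\xx'|\le C\,|\xh(\xx)-\xh(\xx')|^{p-1}\qquad\text{for all }\xx,\xx'\in\spt\overline\gamma .
\end{equation}
\item We have $\overline\nu\ll\LL^d$ if $p\ge2-1/d$, and also if $d=2$ and $r\ge2$.
\item If $d\ge2$, $p\ge2-1/(d-1)$, and all marginals are absolutely continuous, then $\overline\nu\ll\LL^d$.
\end{enumerate}
\end{theorem}

In the range common to both theorems, the dimension in Theorem~\ref{th:example} is therefore the smallest possible. The exponent in \eqref{eq:holder} is then optimal as well. Indeed, in the example the map $\xh(\xx)\mapsto x_1$ sends a set of dimension $d(p-1)$ onto a set of positive volume.

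\begin{remark}
The marginals $\mu_2,\dots,\mu_N$ in Theorem~\ref{th:example}(a) are singular. We do not know whether the barycenter can be singular when all marginals have densities. For $r\ge\min\{p,2\}$ this would require $d\ge3$ and $p<2-1/(d-1)$. We also do not determine the threshold for $r<\min\{p,2\}$, for $d=2$ and $p<r<2$, or for a fixed number $N<\max\{d+1,4\}$ of marginals.
\end{remark}

\subsection{Proof strategy}
Let $p<2$, and suppose that $x-z\ne0$ is parallel to the basis vector $e_k$. Moving $z$ a distance $t$ off the line $z+\RR e_k$ raises the cost by about $t^p$, which is much more than $t^2$. Using one marginal for each axis, we can thus hold the barycenter at the intersection of $d$ lines.

We do this simultaneously at all points of a Cantor set $Z$, and transport the first marginal onto $Z$ using a convex potential of class $C^{1,p-1}$. For that marginal to have a density, $Z$ must have dimension at least $d(p-1)$. To prove optimality we ask that axis-parallel lines through points of $Z$, one in each direction, meet in a common point only if they all come from the same point of $Z$. Behrend's construction gives such sets of every dimension in $(0,d-1)$ when $d\ge3$. The inequality $d(p-1)<d-1$ is precisely $p<2-1/d$.

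For the converse, we show that a singular part of the barycenter yields a positive-volume subset of some $\RR^m$, $m\le d$, that is a $(p-1)$-H\"older image of a subset of $\RR^{m-1}$. This is impossible for $p>2-1/m$. At $p=2-1/m$, space-filling maps of this regularity exist, and convexity is needed to exclude them (Lemma~\ref{lem:critical}).

\section{Preliminaries}\label{sec:prelim}

Coordinates are written as superscripts, $|\cdot|$ is the Euclidean norm, and $p'$ is the exponent conjugate to $p$. For $J\subset[d]=\{1,\dots,d\}$, let $v^J$ be the projection of $v$ onto the coordinate subspace $\RR^J$. We set
\[
 P_kv=v-v^ke_k,\qquad O_J=\{v\in\RR^J: v^k\ne0\text{ for all }k\in J\}.
\]
The letters $c,C$ denote positive constants that do not depend on the points being compared.

The function $h$ is $C^1$ and strictly convex, with Legendre transform $h^*=\frac1{r'}\|\cdot\|_{p'}^{r'}$. We have $Dh(0)=0$ and, for $v\neq0$,
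\[
 (Dh(v))^k=\|v\|_p^{r-p}\,|v^k|^{p-1}\operatorname{sgn}v^k .
\]
Hence $Dh$ and $Dh^*$ restrict to mutually inverse smooth diffeomorphisms of each $O_J$. In particular, $D^2h^*>0$ on $O_{[d]}$. Write
\[
 \Rem(v,w)=h(v+w)-h(v)-Dh(v)\cdot w\ \ge0 .
\]

\begin{lemma}\label{lem:cost}
Let $K\subset O_J$ be compact, let $S=[d]\setminus J$ and $s=\min\{p,2\}$, and let $w$ range over a bounded set.
\begin{enumerate}[label=\rm(\alph*)]
\item If $J\ne\emptyset$, then $c|w^S|^p\le\Rem(v,w)\le C(|w^S|^p+|w|^2)$ for $v\in K$.
\item If $r\ge s$, then $Dh$ is $(s-1)$-H\"older on bounded sets, so $\Rem(v,w)\le C|w|^s$ for bounded $v$. Moreover, $\Rem(v,w)\le C(|w^S|^s+|w|^2)$ for $v\in K$, even if $J=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $h=\Phi\circ f$, with $f=\|\cdot\|_p^p$ and $\Phi(t)=t^{r/p}/r$. Since $Dh(v)\in\RR^J$,
\[
 \Rem(v,w)=\Rem(v,w^J)+\bigl[\Phi\bigl(f(v+w^J)+f(w^S)\bigr)-\Phi\bigl(f(v+w^J)\bigr)\bigr].
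\]
For small $w$ the first term lies in $[0,C|w|^2]$, because $h$ is smooth on $O_J$. The bracket is comparable to $|w^S|^p$, because $\Phi'$ is positive and continuous on $(0,\infty)$. For $w$ away from zero, $\Rem$ lies between two positive constants, by strict convexity and compactness.

(b) The map $Dh$ is locally $(s-1)$-H\"older off the origin and is homogeneous of degree $r-1\ge s-1$. This gives the first assertion. The last follows from it if $J=\emptyset$, and from (a) otherwise.
\end{proof}

We use Kantorovich duality in the following form; see \cite[Section 3]{BFR24}. Let $X_i=\spt\mu_i$. There are $\varphi_i\in C(X_i)$ such that $\sum_i\varphi_i(x_i)\le c_h(\xx)$ on $\prod_iX_i$, and every solution of \eqref{eq:MM} is supported in the compact set $\Gamma$ where equality holds. Conversely, any plan concentrated on the equality set of continuous functions satisfying this inequality is optimal. Define
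\[
 u_i(z)=\max_{x\in X_i}\bigl(\varphi_i(x)-\lambda_ih(x-z)\bigr),\qquad z\in\RR^d .
\]
The next proposition is the usual envelope argument, as in \cite{GM96,CE10,AC11}.

\begin{proposition}\label{prop:dual}
The map $\xh$ is a homeomorphism of $\Gamma$ onto $Z:=\xh(\Gamma)$. Denote its inverse by $z\mapsto(x_i(z))_i$, and put $v_i(z)=x_i(z)-z$ and $q_i(z)=\lambda_iDh(v_i(z))$. Then
\begin{equation}\label{eq:balance}
 \sum_iu_i\le0\ \text{ on }\RR^d,\qquad \sum_iu_i=0\ \text{ and }\ \sum_iq_i=0\ \text{ on }Z,
\end{equation}
and, for $z\in Z$ and $w\in\RR^d$,
\begin{equation}\label{eq:sandwich}
 -\lambda_i\Rem(v_i(z),-w)\le u_i(z+w)-u_i(z)-q_i(z)\cdot w\le\sum_{j\ne i}\lambda_j\Rem(v_j(z),-w).
\end{equation}
If $\mu_1\ll\LL^d$, the optimal plan is unique and is concentrated on a graph over $x_1$.
\end{proposition}

\begin{proof}
The inequality $\sum u_i\le0$ follows from $\sum\varphi_i\le c_h$. Let $\xx\in\Gamma$ and $z=\xh(\xx)$, and define $v_i,q_i$ from $\xx$. We have $\sum_i(\varphi_i(x_i)-\lambda_ih(x_i-z))=0$. Thus $\sum u_i(z)=0$, and each $x_i$ attains the maximum defining $u_i(z)$. The minimality of $z$ gives $\sum q_i=0$.

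Testing $u_i(z+w)$ with $x_i$ gives the lower bound in \eqref{eq:sandwich}. The upper bound follows from the lower bounds for $j\neq i$ and from $u_i\le-\sum_{j\ne i}u_j$. Hence $u_i$ is differentiable at $z$ with gradient $q_i$. So $x_i=z+Dh^*(Du_i(z)/\lambda_i)$ is determined by $z$, and $\xh$ is injective on the compact set $\Gamma$.

The function $\psi(x)=\min_{z'\in Z}(\lambda_1h(x-z')+u_1(z'))$ is locally Lipschitz, and for $x=x_1$ the minimum is attained at $z$. If $\psi$ is differentiable at $x_1$, then $D\psi(x_1)=\lambda_1Dh(x_1-z)$, which determines $z$ and hence $\xx$. Rademacher's theorem gives the last assertion.
\end{proof}

\section{Construction of singular barycenters}\label{sec:example}

In this section the assumptions of Theorem~\ref{th:example} are in force, and $\alpha=p-1\in(0,1-1/d)$. We reverse the order of Proposition~\ref{prop:dual}: we first build $Z$, $u_i$ and $q_i$, and then read off the marginals.

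\subsection{A Cantor set without corners}
The first lemma is Behrend's argument \cite{Beh46} for the equation $2a+c=3b$.

\begin{lemma}\label{lem:behrend}
Let $\theta>1$. There are integers $M$ and sets $\DD\subset\{0,\dots,M-1\}$, with $M(\#\DD)^{-\theta}$ arbitrarily small, such that $a,b,c\in\DD$ and $2a+c=3b$ imply $a=b=c$.
\end{lemma}

\begin{proof}
Fix an integer $l$ with $\theta(l-2)>l$. At least $t^{l-2}/l$ points of $\{0,\dots,t-1\}^l$ lie on one sphere centered at the origin. Read them as expansions in base $3t$, and put $M=(3t)^l$. No carries occur in $2a+c$ or in $3b$, so a solution of the equation gives a solution in vectors on the sphere. These vectors coincide by strict convexity. Finally, $M(\#\DD)^{-\theta}\le C\,t^{l-\theta(l-2)}\to0$ as $t\to\infty$.
\end{proof}

Let $A=(2^{jk})_{j,k=1}^d$, which is invertible by the Vandermonde formula. For a set $\DD$ as above and $n\ge1$, let $j(n)\in[d]$ be congruent to $n$ modulo $d$, and put
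\[
 \BB_n=\{b\in\mathbb Z^d:\ b^{j(n)}=0,\ b^j\in\DD\text{ for }j\ne j(n)\}.
\]

\begin{lemma}\label{lem:digits}
There is $\kappa\in(0,1)$, depending only on $d$, with the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item If $b,b'\in\BB_n$ and $\dist(b-b',\RR Ae_k)\le\kappa$ for some $k$, then $b=b'$.
\item Let $d\ge3$ and $b_1,\dots,b_d\in\BB_n$. If some point is within distance $\kappa$ of each line $b_k+\RR Ae_k$, then $b_1=\dots=b_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $j=j(n)$. Implied constants depend only on $d$.

(a) Write $b-b'=\tau Ae_k+O(\kappa)$. The $j$th coordinate gives $\tau=O(\kappa)$. So the integer vector $b-b'$ vanishes if $\kappa$ is small.

(b) Write the point as $\zeta=b_k+\tau_kAe_k+O(\kappa)$, for each $k$. The $j$th coordinate gives $\tau_k2^{jk}=\zeta^j+O(\kappa)$. Choose a sign such that $l=j\pm1$ belongs to $[d]$. Then
\[
 b_k^l=\zeta^l-2^{\pm k}\zeta^j+O(\kappa).
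\]
With the plus sign, the integer $2b_1^l+b_3^l-3b_2^l$ is $O(\kappa)$ and so vanishes. With the minus sign, the same holds for $2b_3^l+b_1^l-3b_2^l$. In both cases the choice of $\DD$ gives $b_1^l=b_2^l$. Hence $\zeta^j=O(\kappa)$, all $\tau_k$ are $O(\kappa)$, and the integer vectors $b_k=\zeta+O(\kappa)$ coincide.
\end{proof}

Take $\theta=(d-1)/(d\alpha)$. The assumption $p<2-1/d$ says exactly that $\theta>1$. By Lemma~\ref{lem:behrend} we can fix $\DD$ such that, with $L=\#\DD$ and $\rho=L^{-\theta}$,
\begin{equation}\label{eq:rho}
 M\rho\le\frac{\kappa}{8\sqrt d},\qquad \rho^\alpha=L^{-(d-1)/d}.
\end{equation}
Define
\[
 Z=\Bigl\{A^{-1}\sum_{n\ge1}\rho^nb_n:\ b_n\in\BB_n\Bigr\},
\]
and let $\nu$ be the law of this point when the digits $b_n\in\BB_n$ are independent and uniform. Write $z_{[n]}$ for the $n$th partial sum of $z$, with $z_{[0]}=0$. By \eqref{eq:rho},
\begin{equation}\label{eq:tail}
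 \bigl|\rho^{-n-1}A(z-z_{[n]})-b_{n+1}\bigr|\le\kappa/4 .
\end{equation}

\begin{proposition}\label{prop:cantor}
\begin{enumerate}[label=\rm(\alph*)]
\item If $z,z'\in Z$ have exactly $n$ initial digits in common, then $c\rho^n\le|P_k(z-z')|\le|z-z'|\le C\rho^n$ for every $k$.
\item We have $0<\HH^{d\alpha}(Z)<\infty$, and $\nu$ is the normalized restriction of $\HH^{d\alpha}$ to $Z$.
\item If $d\ge3$, then for all $y\in\RR^d$ and $z_1,\dots,z_d\in Z$,
\begin{equation}\label{eq:corner}
 \max_k|y-z_k|\le C\max_k|P_k(y-z_k)| .
\end{equation}
If $d=2$, the same holds after adding $C\dist(y,Z)$ to the right side.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The upper bound is clear. For the lower bound, Lemma~\ref{lem:digits}(a) and \eqref{eq:tail} give
\[
 \kappa<\dist(b_{n+1}-b'_{n+1},\RR Ae_k)\le\kappa/2+\rho^{-n-1}\|A\|\,|P_k(z-z')| .
\]

(b) Since $\BB_{n+d}=\BB_n$, the set $Z$ is a union of $L^{d(d-1)}$ translates of $\rho^dZ$. They are disjoint by (a), and $L^{d(d-1)}(\rho^d)^{d\alpha}=1$. The claim is the standard description of a strongly separated self-similar set \cite{Hut81}.

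(c) Put $t=\max_k|P_k(y-z_k)|$, and let $d\ge3$. We first show that $\max_{k,l}|z_k-z_l|\le Ct$. Suppose that the $z_k$ are not all equal, and that their longest common initial string has length $n$ and partial sum $z_{[n]}$. Let $b_k$ be the next digit of $z_k$. By \eqref{eq:tail}, the point $\rho^{-n-1}A(y-z_{[n]})$ is within $\kappa/4+\rho^{-n-1}\|A\|t$ of every line $b_k+\RR Ae_k$. Lemma~\ref{lem:digits}(b) forces $t\ge c\rho^n$, which proves the bound. Now
\[
 |y-z_1|\le|P_1(y-z_1)|+|P_2(y-z_2)|+|z_2-z_1|\le Ct,
\]
and \eqref{eq:corner} follows.

If $d=2$, take $z_0\in Z$ closest to $y$. By (a), $|z_0-z_k|\le C|P_k(z_0-z_k)|\le C(|y-z_0|+t)$.
\end{proof}

\subsection{The potentials}
We need a convex function whose gradient spreads $\nu$ over a set of positive volume. We then split this function on $Z$ into $d$ terms, the $k$th of which has gradient parallel to $e_k$.

\begin{lemma}\label{lem:potential}
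There is a convex $U\in C^1(\RR^d)$ such that $g=DU$ is bounded and $\alpha$-H\"older, has nonnegative coordinates, and pushes $\nu$ to the uniform measure on a parallelepiped. Moreover, there are continuous $\Theta_1,\dots,\Theta_d:Z\to\RR$ with $\sum_k\Theta_k=U$ on $Z$ and
\begin{equation}\label{eq:jet}
 \bigl|\Theta_k(z')-\Theta_k(z)-g^k(z)(z'-z)^k\bigr|\le C|z'-z|^p\qquad(z,z'\in Z).
\end{equation}
\end{lemma}

\begin{proof}
Under $\nu$, the variables $(Az)^j=\sum_n\rho^nb_n^j$, $j\in[d]$, are independent. Let $F_j$ be their distribution functions. Two such sums whose digits differ somewhere among the first $n$ places are at least $\rho^n/2$ apart. At least $n(d-1)/d-1$ of these $n$ digits are uniform on $\DD$. By \eqref{eq:rho}, an interval shorter than $\rho^n/2$ therefore has probability at most $L\rho^{n\alpha}$. So $F_j$ is $\alpha$-H\"older, and $F_j((Az)^j)$ is uniform on $[0,1]$. Put
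\[
 U(z)=\sum_j\int_0^{(Az)^j}F_j(t)\,dt .
\]
Its gradient $g(z)=A^T(F_j((Az)^j))_j$ pushes $\nu$ to the uniform measure on $A^T[0,1]^d$, and has the other required properties.

For $k<d$ define
\[
 \Theta_k(z)=\sum_{l\ge0}g^k(z_{[l]})\,(z_{[l+1]}-z_{[l]})^k .
\]
Suppose that $z,z'$ have exactly $n$ initial digits in common. The terms with $l<n$ in the two series agree. In each remaining term, replacing $g^k(z_{[l]})$ or $g^k(z'_{[l]})$ by $g^k(z)$ makes an error of at most $C\rho^{n\alpha}\rho^l$. After this replacement the difference of the series telescopes to $g^k(z)(z'-z)^k$. The total error is at most $C\rho^{np}$, so Proposition~\ref{prop:cantor}(a) gives \eqref{eq:jet}. Finally, $\Theta_d=U-\sum_{k<d}\Theta_k$ satisfies \eqref{eq:jet} because $g$ is $\alpha$-H\"older.
\end{proof}

\subsection{Proof of Theorem~\ref{th:example}}
Let $0<\eps\le1$ and $\mathbf 1=(1,\dots,1)$. On $Z$ define
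\begin{align*}
 u_1&=\mathbf 1\cdot z+\eps U, & q_1&=\mathbf 1+\eps g,\\
 u_{1+k}&=-z^k-\eps\Theta_k, & q_{1+k}&=-(1+\eps g^k)e_k &&(k\in[d]),\\
 u_i&=0, & q_i&=0 &&(i>d+1).
\end{align*}
Set $v_i=Dh^*(q_i/\lambda_i)$ and $x_i(z)=z+v_i(z)$. We have $\sum u_i=0$ and $\sum q_i=0$, and the latter gives
\begin{equation}\label{eq:bar}
 \xh(x_1(z),\dots,x_N(z))=z .
\end{equation}
Note that $v_{1+k}$ stays in a compact subset of $O_{\{k\}}$ that does not depend on $\eps$.

\smallskip
\emph{Step 1: the first marginal.} The values of $q_1/\lambda_1$ lie in a compact convex subset of the open positive orthant, where $D^2h^*>0$. Since $g$ is monotone,
\[
 (x_1(z')-x_1(z))\cdot(g(z')-g(z))\ge c\eps\,|g(z')-g(z)|^2 .
\]
Hence $g=\Psi\circ x_1$ for a Lipschitz map $\Psi$ on $X_1:=x_1(Z)$. For compact $K\subset X_1$ we obtain
\[
 \nu(x_1\in K)\le\nu(g\in\Psi(K))\le C\LL^d(\Psi(K))\le C_\eps\LL^d(K).
\]
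Thus $(x_1)_\sharp\nu$ has bounded density, and $\LL^d(X_1)>0$.

Every $x_i$ is injective. Indeed, $x_1(z)$ determines $g(z)$, hence $v_1(z)$, hence $z$. Next, $P_kx_{1+k}(z)=P_kz$ determines $z$ by Proposition~\ref{prop:cantor}(a). For $i>d+1$ we have $x_i(z)=z$. We may therefore define continuous functions on $X_i:=x_i(Z)$ by
\[
 \varphi_i(x_i(z))=\lambda_ih(v_i(z))+u_i(z).
\]
By \eqref{eq:bar}, $\sum\varphi_i=c_h$ at each configuration $(x_i(z))_i$.

\smallskip
\emph{Step 2: $\sum\varphi_i\le c_h$ on $\prod X_i$ for small $\eps$.} Take arbitrary $z_1,\dots,z_N\in Z$, and let $y=\xh(x_1(z_1),\dots,x_N(z_N))$. The point $y$ lies in a bounded set independent of $\eps$, and all constants in this step are independent of $\eps$. Since $x_i(z_i)-y=v_i(z_i)+(z_i-y)$, the inequality to be proved is
\begin{equation}\label{eq:goal}
 \sum_i\bigl[u_i(z_i)+q_i(z_i)\cdot(y-z_i)\bigr]\le\sum_i\lambda_i\Rem(v_i(z_i),z_i-y).
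\end{equation}
Put $\Delta=\max_{k\in[d]}|y-z_{1+k}|$. On the left, the terms without $\eps$ add up to $\mathbf 1\cdot y-\sum_ky^k=0$. By convexity of $U$, the rest is at most
\[
 \eps\Bigl(U(y)-\sum_k\bigl[\Theta_k(z_{1+k})+g^k(z_{1+k})(y-z_{1+k})^k\bigr]\Bigr).
\]
By \eqref{eq:jet} and the H\"older continuity of $g$, replacing every $z_{1+k}$ by $z_2$ changes the sum by at most $C\Delta^p$. The expression in parentheses then becomes $U(y)-U(z_2)-g(z_2)\cdot(y-z_2)\le C\Delta^p$. So the left side of \eqref{eq:goal} is at most $C\eps\Delta^p$.

All terms on the right are nonnegative. By Lemma~\ref{lem:cost}(a), the term with $i=1+k$ is at least $c|P_k(y-z_{1+k})|^p$. If $d=2$, we also have the term $\lambda_4h(z_4-y)\ge c\dist(y,Z)^p$, because $r=p$. In either case, Proposition~\ref{prop:cantor}(c) bounds the right side below by $c\Delta^p$. This proves \eqref{eq:goal} for small $\eps$, which we now fix.

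\smallskip
\emph{Step 3: conclusion.} By duality, $(x_1,\dots,x_N)_\sharp\nu$ is optimal for the marginals $\mu_i=(x_i)_\sharp\nu$. Its barycenter is $\nu$, by \eqref{eq:bar}. Together with Step 1 and Proposition~\ref{prop:cantor}(b), this proves (a).

For (b), let $\mu_1$ be given. Since $\int\mu_1(X_1+a)\,da=\LL^d(X_1)>0$, we can translate the whole construction so that $\mu_1(X_1)>0$. For $x\in\RR^d$ put
\[
 \widehat\varphi(x)=\min_{y_i\in X_i,\ i\ge2}\Bigl(c_h(x,y_2,\dots,y_N)-\sum_{i\ge2}\varphi_i(y_i)\Bigr).
\]
Choose a Borel selection $T(x)$ of minimizers. By Steps 1 and 2, we may require $T(x_1(z))=(x_2(z),\dots,x_N(z))$ for $z\in Z$. The functions $\widehat\varphi,\varphi_2,\dots,\varphi_N$ show that $(\mathrm{Id},T)_\sharp\mu_1$ is optimal for its marginals. Its barycenter gives $Z$ mass at least $\mu_1(X_1)$. \qed

\section{Absolute continuity and proof of the main result}\label{sec:ac}

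We return to arbitrary marginals and to the notation of Proposition~\ref{prop:dual}. Throughout this section $r\ge s=\min\{p,2\}$. For sets $J_1,\dots,J_N\subset[d]$, with complements $S_i$, and an integer $l\ge1$, we call
\[
 \{z\in Z:\ v_i^k(z)=0\text{ for }k\in S_i,\ |v_i^k(z)|\ge1/l\text{ for }k\in J_i,\ i=1,\dots,N\}
\]
a \emph{piece}. The pieces form a countable cover of $Z$ by compact sets. On each piece, $v_i$ and $q_i$ range in compact subsets of $O_{J_i}$. Constants may depend on the piece. When two points $z,z'$ are compared, we write $\delta f=f(z')-f(z)$.

\subsection{Estimates on the support}

\begin{lemma}\label{lem:basic}
On each piece, for every $i$,
\begin{align}
 \delta u_i-q_i(z)\cdot\delta z&\ge c|\delta q_i|^{s'}-C\bigl(|\delta z^{S_i}|^s+|\delta z|^2\bigr),\label{eq:A0}\\
 \delta q_i\cdot\delta z&\ge c|\delta q_i|^{s'}-C\bigl(|\delta z^{S_i}|^s+|\delta z|^2\bigr),\label{eq:A}\\
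 |\delta q_i|+|\delta x_i|&\le C|\delta z|^{s-1}.\label{eq:H}
\end{align}
If all the sets $S_j$ are empty, these estimates hold with $s$ replaced by $2$. The bound $|\delta q_i|\le C|\delta z|^{s-1}$ holds on the whole of $Z$.
\end{lemma}

\begin{proof}
Let $|w|\le1$. Estimate $u_i(z'+w)$ from below by \eqref{eq:sandwich} at $z$, and from above by \eqref{eq:sandwich} at $z'$. With Lemma~\ref{lem:cost}(b), this gives
\[
 \delta u_i-q_i(z)\cdot\delta z\ge-\delta q_i\cdot w-C|w|^s-C\bigl(|\delta z^{S_i}|^s+|\delta z|^2\bigr).
\]
Taking $w=-\tau|\delta q_i|^{s'-2}\delta q_i$, with a small fixed $\tau>0$, yields \eqref{eq:A0}. Exchanging $z$ and $z'$ and adding yields \eqref{eq:A}. By Young's inequality, \eqref{eq:A} implies $|\delta q_i|^{s'}\le C|\delta z|^s$. This gives \eqref{eq:H}, since $x_i=z+Dh^*(q_i/\lambda_i)$ and $Dh^*$ is Lipschitz on compact subsets of $O_{J_i}$.

If all $S_j$ are empty, every remainder in \eqref{eq:sandwich} is quadratic, and the argument works with exponent $2$. On the whole of $Z$, the argument for $q_i$ works with every $S_j$ replaced by $[d]$.
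\end{proof}

The next estimate is responsible for the number $d-1$ in the threshold. The coordinate $\delta z^k$ enters its right side only quadratically.

\begin{lemma}\label{lem:drop}
Let $p<2$. On each piece and for each $k\in J_1$,
\[
 \delta q_1\cdot\delta z\le C\bigl(|P_k\delta z|^p+|\delta z|^2\bigr).
\]
\end{lemma}

\begin{proof}
Put $\Omega=|P_k\delta z|^p+|\delta z|^2$ and $I=\{i:k\in J_i\}$. For $i\in I$ we have $|\delta z^{S_i}|\le|P_k\delta z|$. So by \eqref{eq:A}, for a suitable $C_0$,
\[
 a_i:=\delta q_i\cdot\delta z+C_0\Omega\ge c|\delta q_i|^{p'}\ge0 .
\]
For $i\notin I$ we have $q_i^k=0$, so \eqref{eq:balance} gives $\sum_{i\in I}\delta q_i^k=0$. By Young's inequality,
\[
 \sum_{i\in I}a_i\le\sum_{i\in I}\delta q_i\cdot P_k\delta z+NC_0\Omega\le\frac12\sum_{i\in I}a_i+C\Omega .
\]
Since $1\in I$, we conclude that $a_1\le C\Omega$.
\end{proof}

In the plane, a horizontal and a vertical line always meet. This gives a stronger estimate when $r\ge2$.

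\begin{lemma}\label{lem:plane}
Let $d=2$ and $p<2\le r$. On each piece with $J_1=\{1,2\}$, we have $|\delta q_1^k\,\delta z^k|\le C|\delta z|^2$ for $k=1,2$.
\end{lemma}

\begin{proof}
The unordered pair $\{y,y'\}=\{z+\delta z^ke_k,\ z'-\delta z^ke_k\}$ is the same for $k=1$ and $k=2$. For each $i$ choose $k_i\in J_i$, or any $k_i$ if $J_i=\emptyset$, and put $l_i=3-k_i$. For bounded $t$ we have $\Rem(v_i,te_{k_i})\le Ct^2$, by Lemma~\ref{lem:cost}(a) if $J_i\neq\emptyset$, and because $r\ge2$ otherwise. By \eqref{eq:sandwich},
\[
 u_i(y)+u_i(y')\ge u_i(z)+u_i(z')-\delta q_i^{k_i}\delta z^{k_i}-C|\delta z|^2 .
\]
Summing over $i$ and using all three relations in \eqref{eq:balance}, we get
\[
 \sum_i\delta q_i^{l_i}\delta z^{l_i}\le C|\delta z|^2 .
\]
The terms with $\#J_i\le1$ vanish. When $J_i=\{1,2\}$, choose $l_i$ so that $\delta q_i^{l_i}\delta z^{l_i}$ is the larger of the two products. It is then at least $\frac12\delta q_i\cdot\delta z\ge-C|\delta z|^2$, by \eqref{eq:A}. Hence both products $\delta q_1^k\delta z^k$ are at most $C|\delta z|^2$. Their sum is at least $-C|\delta z|^2$, which gives the claim.
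\end{proof}

\subsection{Two lemmas on convex functions}
In this subsection $V:\RR^m\to\RR$ is convex, $E\subset\RR^m$ is compact, and $z:E\to\RR^m$ is a Lipschitz map with $z(\xi)\in\partial V(\xi)$. For $\xi,\xi'\in E$ we write $\delta\xi=\xi'-\xi$ and $\delta z=z(\xi')-z(\xi)$. Convexity gives
\begin{equation}\label{eq:bregman}
 0\le V(\xi')-V(\xi)-z(\xi)\cdot\delta\xi\le\delta\xi\cdot\delta z .
\end{equation}

\begin{lemma}\label{lem:kernel}
Suppose that $\LL^m(E)>0$ and $\LL^m(z(E))=0$. For every $\eps>0$ there are $k\in[m]$ and a compact set $E'\subset E$ of positive measure on which
\[
 |\delta z|^2\le\eps\,\delta\xi\cdot\delta z+(2m+1)|P_k\delta z|^2 .
\]
\end{lemma}

\begin{proof}
By Alexandrov's theorem \cite[Theorem 14.25]{Vil09}, at almost every point $V$ has a second-order expansion and $\partial V$ is differentiable with derivative $D^2V$. The area formula for $z$ then shows that $\det D^2V=0$ almost everywhere on $E$.

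Put $\eta=\eps/(8m)$. Using a countable dense set of directions, we find a unit vector $\omega$, a number $t_0>0$, and a compact $E'\subset E$ of positive measure such that
\[
 V(\xi'+t\omega)\le V(\xi')+t\,z(\xi')\cdot\omega+\eta t^2\qquad(\xi'\in E',\ |t|\le t_0).
\]
Shrinking $E'$, we may assume that $|\delta z|\le2\eta t_0$ on it. We also have $V(\xi'+t\omega)\ge V(\xi)+z(\xi)\cdot(\delta\xi+t\omega)$. With \eqref{eq:bregman}, the two bounds give
\[
 \delta\xi\cdot\delta z\ge-t\,\omega\cdot\delta z-\eta t^2 .
\]
The choice $t=-\omega\cdot\delta z/(2\eta)$ yields $(\omega\cdot\delta z)^2\le4\eta\,\delta\xi\cdot\delta z$. Choose $k$ with $|\omega^k|\ge m^{-1/2}$. Then $|\delta z^k|\le\sqrt m\,(|\omega\cdot\delta z|+|P_k\delta z|)$, and the result follows.
\end{proof}

\begin{lemma}\label{lem:critical}
Let $1<p<2$ and $p\ge2-1/m$. Suppose that, for some $k$,
\begin{equation}\label{eq:twosided}
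 c|\delta\xi|^{p'}\le\delta\xi\cdot\delta z\le C|P_k\delta z|^p\qquad\text{on }E .
\end{equation}
Then $\LL^m(E)=0$.
\end{lemma}

\begin{proof}
Put $\alpha=p-1$ and $y=P_kz$, viewed as a map into $\RR^{m-1}$. By \eqref{eq:twosided}, $|\delta\xi|\le C|\delta y|^\alpha$. If $m=1$, then $E$ has at most one point. Let $m\ge2$, and let $\sigma=y_\sharp(\LL^m|_E)$. For closed balls $B_t$ of radius $t$ we have $\sigma(B_t)\le Ct^{m\alpha}$. If $m\alpha>m-1$, a covering argument gives $\sigma=0$.

It remains to treat $m\alpha=m-1$. In this case $\sigma\ll\LL^{m-1}$. Suppose that $\sigma\ne0$.

\smallskip
\emph{Step 1: part of $z(E)$ lies on a Lipschitz graph.} By Lebesgue differentiation there are $t_0>0$ and a compact $Y\subset y(E)$, of diameter less than $t_0$, such that $\sigma(Y)>0$ and
\[
 \sigma(B_t(a))\ge ct^{m\alpha}\qquad(a\in Y,\ 0<t\le t_0).
\]
Let $\xi,\xi'$ be distinct points of $E_0=y^{-1}(Y)$, and put $t=|\delta y|>0$. The set $Q=y^{-1}(B_t(y(\xi)))$ has measure at least $ct^{m\alpha}$ and diameter at most $Ct^\alpha$. For $\zeta\in Q$, \eqref{eq:bregman} and \eqref{eq:twosided} show that both
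\[
 V(\zeta)-V(\xi)-z(\xi)\cdot(\zeta-\xi)\qquad\text{and}\qquad V(\zeta)-V(\xi')-z(\xi')\cdot(\zeta-\xi')
\]
belong to $[0,Ct^p]$. Their difference is an affine function of $\zeta$ with gradient $\delta z$. So $Q$ lies in a slab of width $Ct^p/|\delta z|$, and
\[
 ct^{m\alpha}\le Ct^{(m-1)\alpha}\,t^p/|\delta z| .
\]
This says that $|\delta z|\le Ct=C|\delta y|$. Hence $z^k=f(y)$ on $E_0$, for a Lipschitz function $f:\RR^{m-1}\to\RR$.

\smallskip
\emph{Step 2: a tangent plane gives a contradiction.} Choose $a\in Y$ at which $f$ is differentiable and $\sigma|_Y$ has positive density. For small $t$, the set $Q_t=E_0\cap y^{-1}(B_t(a))$ has measure at least $ct^{m\alpha}$ and diameter at most $Ct^\alpha$. Let $\mathbf n$ be a unit normal to the graph of $f$ above $a$. Then $|\mathbf n\cdot\delta z|=o(t)$, uniformly over pairs of points of $Q_t$.

If such a pair satisfies $\delta\xi=\tau\mathbf n$, the first inequality in \eqref{eq:twosided} gives $c|\tau|^{p'}\le|\tau|\,o(t)$, that is, $|\tau|=o(t^\alpha)$. So the lines parallel to $\mathbf n$ meet $Q_t$ in sets of diameter $o(t^\alpha)$, uniformly. Fubini's theorem gives $\LL^m(Q_t)=o(t^{m\alpha})$, a contradiction.
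\end{proof}

\subsection{Conclusion}

\begin{proposition}\label{prop:null}
Let $p<2$, consider a piece, and put $m=\#J_1$. Assume that $m=0$, or that $m\ge1$ and $p\ge2-1/m$, or that $m=d=2$ and $r\ge2$. If $K$ is a compact subset of the piece with $\LL^d(K)=0$, then $\LL^d(x_1(K))=0$.
\end{proposition}

\begin{proof}
Write $J=J_1$ and $S=S_1$. On the piece, $x_1(z)^S=z^S$. This settles the case $m=0$. For $m\ge1$, consider the slices $K_a=\{z\in K:z^S=a\}$, which we identify with subsets of $\RR^J\cong\RR^m$. (If $S=\emptyset$, the only slice is $K$.) By Fubini's theorem it suffices to show that $\LL^m(K_a)=0$ implies $\LL^m(x_1^J(K_a))=0$.

Fix a nonempty null slice. For a constant $\Lambda$, define on $K_a$
\[
 u(z)=u_1(z)+\tfrac\Lambda2|z^J|^2,\qquad\xi(z)=q_1(z)+\Lambda z^J\in\RR^J .
\]
Since $\delta z^S=0$, \eqref{eq:A0} shows that, for large $\Lambda$,
\begin{equation}\label{eq:convexified}
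 \delta u-\xi(z)\cdot\delta z\ge c|\delta q_1|^{p'}+|\delta z|^2 .
\end{equation}
Symmetrizing, and using $p'>2$ and the boundedness of $K$, we obtain
\begin{equation}\label{eq:lower}
 \delta\xi\cdot\delta z\ge c|\delta\xi|^{p'}+|\delta z|^2 .
\end{equation}
Thus $z$ is a Lipschitz function of $\xi$ on the compact set $E=\xi(K_a)$. So is $q_1=\xi-\Lambda z^J$, and hence so is $x_1$. It is therefore enough to prove that $\LL^m(E)=0$.

Suppose that $\LL^m(E)>0$. Define the convex function $V(\zeta)=\max_{z\in K_a}(\zeta\cdot z^J-u(z))$ on $\RR^J$. By \eqref{eq:convexified}, for $\zeta=\xi(z)$ the maximum is attained at $z$. Hence $z^J\in\partial V(\xi(z))$, and Lemma~\ref{lem:kernel} applies.

Assume first that $p\ge2-1/m$. By Lemma~\ref{lem:drop}, there is $C_1$ such that
\[
 \delta\xi\cdot\delta z\le C_1\bigl(|P_k\delta z|^p+|\delta z|^2\bigr)\qquad\text{for every }k\in J .
\]
Use Lemma~\ref{lem:kernel} with $\eps=1/(2C_1)$. It gives $k\in J$ and a compact $E'\subset E$ of positive measure on which $\delta\xi\cdot\delta z\le C|P_k\delta z|^p$. Together with \eqref{eq:lower}, this contradicts Lemma~\ref{lem:critical}.

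Assume now that $m=d=2$ and $r\ge2$. Lemma~\ref{lem:plane} gives $|\delta\xi^j\delta z^j|\le C|\delta z|^2$ for $j=1,2$, and so $\delta\xi\cdot\delta z\le C|\delta z|^2$. Lemma~\ref{lem:kernel}, with small $\eps$, gives $k$ and a set $E'$ of positive measure on which $|\delta z|\le C|\delta z^l|$, where $l=3-k$. Using also \eqref{eq:H}, we get on $E'$
\[
 |\delta\xi^l|\le C|\delta z^l|,\qquad|\delta\xi^k|\le C|\delta z^l|^{p-1}.
\]
For every small $t$, the set $E'$ is then covered by $C/t$ rectangles of area $Ct^p$. So it is null, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:positive}]
Since $\overline\gamma$ is supported in $\Gamma$, every compact $K\subset Z$ satisfies
\begin{equation}\label{eq:mass}
 \overline\nu(K)\le\mu_i(x_i(K)),\qquad i=1,\dots,N .
\end{equation}
By inner regularity, each statement of absolute continuity need only be tested on compact subsets $K$ of a piece.

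(a) If $\HH^{d(s-1)}(K)=0$, then $\LL^d(x_1(K))=0$ by \eqref{eq:H}, and \eqref{eq:mass} gives $\overline\nu(K)=0$. If $p\le r\le2$, then $p',r'\ge2$, so $Dh^*$ is Lipschitz on bounded sets by Lemma~\ref{lem:cost}(b) applied to $h^*$. The last assertion of Lemma~\ref{lem:basic} now gives \eqref{eq:holder}.

For $p\ge2$, parts (b) and (c) follow from (a). Assume from now on that $p<2$.

(b) If $p\ge2-1/d$, then $p\ge2-1/m$ for $1\le m\le d$, so Proposition~\ref{prop:null} applies to every piece. It also applies to every piece if $d=2$ and $r\ge2$, because its condition for $m=1$ always holds. In both cases we conclude by \eqref{eq:mass}.

(c) If some $J_i$ has at most $d-1$ elements, apply Proposition~\ref{prop:null} and \eqref{eq:mass} with $i$ in place of $1$. Otherwise all $S_i$ are empty, and $x_1$ is Lipschitz on the piece by Lemma~\ref{lem:basic}. Then \eqref{eq:mass} again gives the claim.
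\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:positive}(b) gives (iii) and the sufficiency in (i) and (ii). The necessity follows from Theorem~\ref{th:example}(a), since $d(p-1)<d$.
\end{proof}

\end{document}
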